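\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}

\title{A short proof of asymptotic normality for the MLE\\
of the incubation time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When exposure and symptom onset are recorded in whole days, the nonparametric
maximum likelihood estimator of the incubation time distribution is
asymptotically normal, by a theorem of Groeneboom (2023). We prove this theorem
in less than a page from the law of large numbers, the central limit theorem
and Slutsky's lemma. The cases exposed for a single day determine the support
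of the estimator, and an exact rewriting of the score equation then gives both
consistency and normality. Several of the original hypotheses turn out to be
unnecessary. We also treat onset known only up to a window of days, where a
condition on mass beyond the true support is needed.
\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62G05, 62N01; secondary 62G20.\\
\emph{Keywords:} incubation time, interval censoring, maximum likelihood,
score equation, Fisher information.

\section{Introduction}
\label{sec:intro}
A patient can often say on which day symptoms began, but can seldom date the
infection more precisely than by a period of exposure. The incubation time,
which separates the two events, must therefore be inferred indirectly.

We use the model of \cite{reich}, \cite{britton} and \cite{G21}. The exposure
period is $[0,E]$, where $E$ is a positive integer. Given $E$, the infection
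time $I$ is uniform on this period. The incubation time $U$ is independent of
$(E,I)$ and has distribution function $F_0$. The data are $n$ independent
copies $X_i=(E_i,S_i)$ of $X=(E,S)$, where $S=\lceil I+U\rceil$ is the day of
onset.

Such data depend on $F_0$ only through its daily averages and their increments,
\[
\bar F_0(j)=\int_{j-1}^jF_0(t)\,dt,\qquad
p_0(j)=\bar F_0(j)-\bar F_0(j-1),\qquad j\in\mathbb Z.
\]
Indeed, given $E=e$, the sum $I+U$ has density $e^{-1}\{F_0(t)-F_0(t-e)\}$,
and integration over $(s-1,s]$ gives
\begin{equation}
\label{law}
P(S=s\mid E=e)=e^{-1}\{\bar F_0(s)-\bar F_0(s-e)\}
=e^{-1}\sum_{s-e<j\le s}p_0(j).
\end{equation}
The nonparametric maximum likelihood estimator (MLE) $\hat F_n$ of $\bar F_0$
is accordingly a maximizer of
\begin{equation}
\label{lik}
\prod_{i=1}^n\{F(S_i)-F(S_i-E_i)\}
\end{equation}
over the class $\mathcal F$ of all distribution functions on the positive
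integers. Its point masses are denoted by $\hat p_n(j)$.

Groeneboom \cite[Theorem 1]{G23} showed that $\hat F_n$ is asymptotically
normal at rate $\sqrt n$. His argument has two stages. Consistency is proved
first, using a directional derivative, Helly's theorem and separate arguments
for the two halves of the support. The score and Hessian are then computed,
and the passage to the normal limit is left to standard likelihood theory.
Related limit theorems for current status data with discrete observation times
are in \cite{yu} and \cite{maathuis}.

Once the problem has been reduced to finitely many parameters, one could also
quote Birch's theorem on multinomial models \cite{birch}, or use constrained
M-estimation, as is done for mixture weights in \cite{mordant}. The most
economical general method we know is that of Hjort and Pollard \cite{hjort},
which obtains consistency and normality together. It requires a quadratic
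expansion with a remainder estimate, a lemma on uniform convergence of convex
functions, and a lemma comparing their minimizers.

The proof below needs no expansion, no subsequences and no general theorem on
likelihoods or convex functions. It rests on two observations. First, by
(\ref{law}), a case with $E=1$ is an uncensored draw from $p_0$. These cases
force the MLE to have exactly the right support, so the score equation is
available \emph{before} consistency is known. Second, each factor of
(\ref{lik}) is linear in $F$, so the identity $1/a-1/b=(b-a)/(ab)$ turns the
score equation into
\[
\text{score at the true parameter}=\bm H_n\times\text{estimation error},
\]
with no remainder. The cases with $E=1$ also bound the matrix $\bm H_n$ from
below, whatever the value of the estimator, and the theorem follows.

Both ingredients have precedents. The rewriting of the score equation is the
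device by which Owen \cite{owen} bounds the Lagrange multiplier in empirical
likelihood; see also \cite[Section 5]{peng}. Huang \cite{huang} obtained a
Gaussian limit for the MLE when interval censored data are supplemented by
exact observations. Our contribution is to notice that the hypotheses of
\cite{G23} already supply exact observations, and that with these Owen's
identity is enough for the whole proof.

\subsection{Outline of the paper}
Section \ref{sec:model} states the main result, Theorem \ref{th:main}. It also
contains a supplement on onset windows of several days, Theorem
\ref{th:double}, and an example showing why that case needs an extra
condition. Section \ref{sec:conclusion} concludes. The appendix contains the
proofs; that of Theorem \ref{th:main} comes first and does not use the others.

\section{The nonparametric model}
\label{sec:model}
Throughout, $M_1$ and $M_2$ are positive integers, $m=M_1+1$, and
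\begin{equation}
\label{standing}
E\le M_2,\qquad F_0(0)=0,\qquad F_0(M_1)=1,\qquad
p_0(j)>0\quad(j=1,\dots,m).
\end{equation}
Thus $p_0$ is a probability distribution with support $\{1,\dots,m\}$. For
$x=(e,s)$ and a distribution $p$ on the positive integers, put
$w_j(x)=1_{(s-e,s]}(j)$ and
\begin{equation}
\label{notation}
q_p(x)=\sum_{j\ge1}p(j)w_j(x),\qquad
\bm v(x)=\bigl(w_j(x)-w_m(x)\bigr)_{j=1}^{m-1}.
\end{equation}
Vectors are columns. We write $q_0$ for $q_{p_0}$ and $\hat q_n$ for
$q_{\hat p_n}$. The likelihood (\ref{lik}) is $\prod_iq_p(X_i)$, the
probability (\ref{law}) is $q_0(e,s)/e$, and the Fisher information matrix for
the first $m-1$ masses is
\begin{equation}
\label{fisher}
\bm\Sigma=\E\,\frac{\bm v(X)\bm v(X)^T}{q_0(X)^2}\,.
\end{equation}

\begin{theorem}
\label{th:main}
Assume (\ref{standing}) and $P(E=1)>0$, and let $\hat F_n$ maximize
(\ref{lik}) over $\mathcal F$. Then $\hat p_n\to p_0$ almost surely,
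$\bm\Sigma$ is nonsingular, and:
\begin{enumerate}
\item[(i)] The point masses satisfy
\begin{equation}
\label{limit_p}
\sqrt n\,\bigl(\hat p_n(j)-p_0(j)\bigr)_{j=1}^{m-1}
\dto N(\bm0,\bm\Sigma^{-1}).
\end{equation}
\item[(ii)] If $\bm A$ is the $(m-1)\times(m-1)$ matrix with ones on and below
the diagonal and zeros above it, then
\begin{equation}
\label{limit_F}
\sqrt n\,\bigl(\hat F_n(j)-\bar F_0(j)\bigr)_{j=1}^{m-1}
\dto N(\bm0,\bm A\bm\Sigma^{-1}\bm A^T).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{G23}, which has the same estimator and the
same limits. That theorem assumes in addition that $F_0$ is absolutely
continuous, that $E$ has positive mass at each of $2,\dots,M_2$, that
$M_2>M_1/2$, and that $\bm\Sigma$ is nonsingular.
\end{remark}

We turn to the doubly interval censored model. One now observes independent
copies of $X=(E,S_L,S_R)$, where $S_L\le S\le S_R$ are integers. For
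$x=(e,a,b)$ and $j\ge1$, the weights used in \cite{G23} are
\begin{equation}
\label{weights}
w_j(x)=(b-j)_+-(a-j)_+-(b-e-j)_++(a-e-j)_+
=\sum_{s=a}^{b-1}1_{(s-e,s]}(j).
\end{equation}
The last expression shows that they describe the window of days $[S_L,S_R)$.
So if the exact onset time is known to lie in $(a,b]$, one should record
$(S_L,S_R)=(a+1,b+1)$. We keep the definitions (\ref{notation}) and
(\ref{fisher}) with these weights. Following Heitjan and Rubin \cite{heitjan},
we say that $S$ is \emph{coarsened at random} if there is a function $\gamma$
such that, for all possible values $(e,s)$ of $(E,S)$,
\[
P(S_L=a,\,S_R=b\mid E=e,\,S=s)=\gamma(e,a,b)\,1_{[a,b)}(s).
\]

\begin{theorem}
\label{th:double}
In the doubly interval censored model, assume (\ref{standing}), that
$q_0(X)>0$ almost surely, and that $\bm\Sigma$ is nonsingular. Let
$\tilde p_n$ maximize $\prod_iq_p(X_i)$ over the distributions on
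$\{1,\dots,m\}$.
\begin{enumerate}
\item[(i)] The estimator $\tilde p_n$ is consistent for $p_0$ if and only if
\begin{equation}
\label{centered}
\E\{\bm v(X)/q_0(X)\}=\bm0.
\end{equation}
In that case (\ref{limit_p}) and (\ref{limit_F}) hold for $\tilde p_n$ and its
distribution function.
\item[(ii)] Suppose that (\ref{centered}) holds and that
\begin{equation}
\label{strict}
\E\{w_j(X)/q_0(X)\}<1,\qquad j>m.
\end{equation}
Then, almost surely for all large $n$, every maximizer over $\mathcal F$ is
concentrated on $\{1,\dots,m\}$. Hence (\ref{limit_p}) and (\ref{limit_F})
hold for the MLE over $\mathcal F$.
\item[(iii)] If $S$ is coarsened at random, then (\ref{centered}) holds. If
also $P(S_R=m+E)>0$, then (\ref{strict}) holds.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 2 of \cite{G23} assumes consistency, and its proof works with the
masses at $1,\dots,m$ only. Part (i) covers that setting, and part (iii) gives
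a condition under which consistency need not be assumed. The statement in
\cite{G23}, however, refers to the maximizer over all of $\mathcal F$. For
that estimator, consistency and nonsingularity do not suffice, as the
following example shows. Boundary effects of this kind are familiar for
mixture weights; see \cite{mordant}.
\end{remark}

\begin{example}
\label{example}
Let $U$ be uniform on $[0,1]$, so that $m=2$ and $p_0(1)=p_0(2)=1/2$, and let
$E$ be uniform on $\{1,2\}$. If $E=1$, take $(S_L,S_R)=(1,4)$. If $E=2$, take
$(S_L,S_R)=(1,2)$, $(2,3)$ or $(3,5)$ according as $S=1$, $2$ or $3$. Then
$\bm\Sigma=1$ and the MLE over $\mathcal F$ is consistent, but
\begin{equation}
\label{nonnormal}
\sqrt n\,\{\hat p_n(1)-p_0(1)\}\dto V+\max(W,0),
\end{equation}
with independent $V\sim N(0,1)$ and $W\sim N(0,1/2)$. This limit has positive
mean, so (\ref{limit_p}) fails.
\end{example}

\section{Conclusion}
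\label{sec:conclusion}
When the day of onset is observed, the cases with a one-day exposure fix the
support of the MLE and make the matrix in the rewritten score equation
invertible. Consistency, nonsingularity of the Fisher information and
asymptotic normality can then all be read from that one equation. The same
equation serves for longer onset windows, provided that mass beyond the true
support is excluded.

\section{Appendix. Proofs}
\label{sec:proofs}
We write $\Q_n$ for the empirical distribution of $X_1,\dots,X_n$ and
$|\cdot|$ for the Euclidean norm. For symmetric matrices, $\bm B\ge\bm C$
means that $\bm B-\bm C$ is positive semidefinite.

\begin{proof}[Proof of Theorem \ref{th:main}]
By (\ref{law}) and the strong law of large numbers, almost surely
\[
c_n:=\min_{1\le j\le m}\Q_n\{(1,j)\}\longrightarrow
c:=P(E=1)\min_{1\le j\le m}p_0(j)>0.
\]
We may therefore suppose that $c_n>0$.

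\medskip\noindent
\emph{The support.} Since $q_p(1,j)=p(j)$, each of $p(1),\dots,p(m)$ occurs as
a factor of the likelihood. By (\ref{law}), every observed interval
$(S_i-E_i,S_i]$ meets $\{1,\dots,m\}$, so if it contains a point beyond $m$,
it contains $m$. Moving any mass beyond $m$ to $m$ thus lowers no factor and
raises the factor $p(m)$. Hence the maximum is attained, on the simplex of
distributions on $\{1,\dots,m\}$. It is positive, because the likelihood at
$p_0$ is. It follows that every maximizer has support exactly $\{1,\dots,m\}$.

\medskip\noindent
\emph{The score equation.} On this simplex, $q_p=w_m+\sum_{j<m}p(j)v_j$. As
$\hat p_n$ is an interior maximizer, the gradient of the log likelihood
vanishes there: $\int\bm v/\hat q_n\,d\Q_n=\bm0$. Put
$\bm\Delta_n=(\hat p_n(j)-p_0(j))_{j=1}^{m-1}$, so that
$\hat q_n-q_0=\bm v^T\bm\Delta_n$. Then
\begin{equation}
\label{identity}
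\bm Z_n:=\int\frac{\bm v}{q_0}\,d\Q_n
=\int\bm v\Bigl(\frac1{q_0}-\frac1{\hat q_n}\Bigr)d\Q_n
=\bm H_n\bm\Delta_n,\qquad
\bm H_n:=\int\frac{\bm v\bm v^T}{q_0\,\hat q_n}\,d\Q_n.
\end{equation}
For $j<m$, the vector $\bm v(1,j)$ is the $j$th unit vector. Keeping only
these observations in $\bm H_n$, and using $q_0\hat q_n\le1$, we get
$\bm H_n\ge c_n\Id$.

\medskip\noindent
\emph{The limit.} Let $j\le m$. There are exactly $e$ integers $s$ with
$w_j(e,s)=1$, and each has $P(S=s\mid E=e)=q_0(e,s)/e>0$. So
$\E\{w_j(X)/q_0(X)\mid E\}=1$. The vector $\bm v(X)/q_0(X)$ therefore has mean
zero and covariance matrix $\bm\Sigma$, whence $\bm Z_n\to\bm0$ almost surely
and $\sqrt n\,\bm Z_n\dto N(\bm0,\bm\Sigma)$.

By (\ref{identity}), $|\bm\Delta_n|\le|\bm Z_n|/c_n\to0$ almost surely, which
is consistency. At each of the finitely many possible values $x$ of $X$ we now
have $\hat q_n(x)\to q_0(x)>0$ and $\Q_n\{x\}\to P(X=x)$. Thus
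$\bm H_n\to\bm\Sigma$ almost surely, and in particular $\bm\Sigma\ge c\,\Id$.
Slutsky's lemma gives
\[
\sqrt n\,\bm\Delta_n=\bm H_n^{-1}\sqrt n\,\bm Z_n\dto N(\bm0,\bm\Sigma^{-1}).
\]
This is (i), and multiplication by $\bm A$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:double}]
(i) Put $\tilde q_n=q_{\tilde p_n}$, and define $\bm\Delta_n$, $\bm Z_n$ and
$\bm H_n$ as above, with $\tilde p_n$ in place of $\hat p_n$. We do not yet
know that $\bm G_n=\int\bm v/\tilde q_n\,d\Q_n$ vanishes, so (\ref{identity})
takes the form
\[
\bm Z_n-\bm G_n=\bm H_n\bm\Delta_n.
\]
The likelihood cannot increase when we move from $\tilde p_n$ towards $p_0$,
so $\bm\Delta_n^T\bm G_n\ge0$. The weights (\ref{weights}) lie in
$\{0,\dots,M_2\}$, so $\bm H_n\ge M_2^{-2}\int\bm v\bm v^Td\Q_n$. The last
integral tends to $\E\,\bm v(X)\bm v(X)^T$, which has the same null space as
$\bm\Sigma$ and is therefore positive definite. Hence, for some $c>0$ and
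almost surely for all large $n$,
\[
c\,|\bm\Delta_n|^2\le\bm\Delta_n^T\bm H_n\bm\Delta_n
\le\bm\Delta_n^T\bm Z_n\le|\bm\Delta_n|\,|\bm Z_n|.
\]
So (\ref{centered}) implies $\bm\Delta_n\to\bm0$ almost surely.

Conversely, let $\bm\Delta_n\to\bm0$ in probability. With probability tending
to one, $\tilde p_n$ is then interior and $\bm G_n=\bm0$. Also
$\bm H_n\to\bm\Sigma$ in probability, since $(w_1(X),\dots,w_m(X))$ takes
finitely many values. Thus $\bm Z_n\to\bm0$ in probability, which forces
(\ref{centered}). The limits follow from the central limit theorem and
Slutsky's lemma as before.

\medskip\noindent
(ii) Put $D_n(j)=\int w_j/\tilde q_n\,d\Q_n$. Almost surely, $\bm G_n=\bm0$
for large $n$. Then $D_n(1),\dots,D_n(m)$ are equal, and their common value is
$\sum_j\tilde p_n(j)D_n(j)=1$. For each $j>m$, $D_n(j)$ converges almost
surely to the left side of (\ref{strict}). Moreover, $w_j(X)$ counts the
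integers in $[j,j+E)\cap[S_L,S_R)$ and $S_L\le S<m+M_2$, so $D_n(j)$ is
nonincreasing in $j\ge m+M_2$. For large $n$ we therefore have $D_n(j)<1$ for
all $j>m$ simultaneously. By $\log t\le t-1$,
\[
\int\log(q_p/\tilde q_n)\,d\Q_n\le\sum_{j\ge1}p(j)\{D_n(j)-1\},
\]
and the right side is negative whenever $p$ has mass beyond $m$.

\medskip\noindent
(iii) Given $E=e$, the possible values of $S$ are $1,\dots,m+e-1$. By
(\ref{law}) and (\ref{weights}), the window $[a,b)$ has conditional
probability $\gamma(e,a,b)q_0(e,a,b)/e$. Hence
\[
\E\Bigl\{\frac{w_j(X)}{q_0(X)}\Bigm|E=e\Bigr\}
=\frac1e\sum_{s=j}^{j+e-1}\Gamma_e(s),\qquad
\Gamma_e(s)=\sum_{(a,b):\,q_0(e,a,b)>0}\gamma(e,a,b)\,1_{[a,b)}(s).
\]
For $1\le s<m+e$, every window containing $s$ has $q_0>0$, so $\Gamma_e(s)=1$.
This gives (\ref{centered}). For $s\ge m+e$, a window containing $s$ has
$q_0>0$ exactly when it also contains $m+e-1$, so
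\[
\Gamma_e(s)=P(S_R>s\mid E=e,\,S=m+e-1)\le1.
\]
If $P(E=e,\,S_R=m+e)>0$, some window $[a,m+e)$ containing $m+e-1$ has
$\gamma>0$, and the inequality is strict for this $e$. For $j>m$, the term
$s=j+e-1\ge m+e$ occurs in the sum above, and (\ref{strict}) follows.
\end{proof}

\begin{proof}[Proof of the assertions in Example \ref{example}]
Let $N_1,N_2,N_3$ count the observations with $E=2$ and $S=1,2,3$, and let $N$
be their sum. These three types have probabilities $1/8$, $1/4$, $1/8$ and
likelihood factors
\[
p(1),\qquad p(1)+p(2),\qquad p(2)+2p(3)+p(4).
\]
The factor for $E=1$ is $p(1)+p(2)+p(3)$. So $\bm v/q_0$ equals $2$ for the
first type, $-2$ for the third, and $0$ otherwise, giving $\bm\Sigma=1$.

Take $n$ so large that $N_3>0$ and $0<N_1<N_2$. Moving mass beyond $3$ to $3$
raises the third factor and lowers none, so $\hat F_n(3)=1$. With $y_k=F(k)$,
it remains to maximize
\[
y_1^{N_1}y_2^{N_2}(2-y_1-y_2)^{N_3},\qquad 0\le y_1\le y_2\le1.
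\]
If $2N_2\le N$, the solution is the multinomial estimate $y_k=2N_k/N$.
Otherwise, by concavity of the log likelihood, it is $y_2=1$,
$y_1=N_1/(N_1+N_3)$. Thus $\hat F_n$ is consistent, and in both cases
\[
\hat p_n(1)=\frac12+\frac{N_1-N_3}{2(N_1+N_3)}
+\frac{N_1}{N_1+N_3}\cdot\frac{(N_1+N_3-N_2)_+}{N}\,.
\]
By the central limit theorem,
$n^{-1/2}\bigl(2(N_1-N_3),\,N_1+N_3-N_2\bigr)\dto(V,W)$. Since $N_1/n$ and
$N_3/n$ tend to $1/8$ and $N/n$ tends to $1/2$, we obtain (\ref{nonnormal}).
\end{proof}

\end{document}
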